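# How Much Does Co-infection Save? A Slepian–Wolf Law for Multi-disease Pooled Testing at Low Conditional Prevalence

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A laboratory must determine which of $n$ diseases each subject has. It may pool specimens and use multiplex assays whose cost is concave in the number of diseases. We ask for the least expected cost per subject over *all* adaptive protocols, and how it depends on co-infection. Assays are perfect, subjects are independent draws from a known distribution, and pool sizes, stages, and batch size are unrestricted.

**Methodology/results:** Suppose that each disease has probability at most $\delta<1$ given the status of all the others. We prove that the optimal cost lies between $\Phi$ and $\Gamma(\delta)\Phi$, where $\Phi$ is an explicit entropy formula built from the minimum-norm point of the Slepian–Wolf region. The factor $\Gamma(\delta)$ depends on $\delta$ alone and tends to 1 as $\delta\to0$. One protocol, using a nested chain of assays, meets the upper bound (up to an arbitrarily small slack) for all concave costs at once. Without a bound on $\delta$, the optimal number of tests cannot be approximated within $n^{1-\varepsilon}$ in polynomial time unless NP = ZPP.

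**Managerial implications:** When $\delta$ is small, the trade-off between cost and capacity disappears to first order, however many diseases are tested. Co-infection can lower the optimal cost by an unbounded factor. If every infection pattern is possible, capturing that saving requires more than two stages.

**Keywords:** Pooled testing, multiplex assay, co-infection, Slepian–Wolf region, submodularity

## 1 Introduction and Motivation

Screening laboratories economize in two ways. *Multiplexing* reads several diseases in one test, and *pooling* puts several specimens in one test. The two interfere with each other. A pool that is informative about one disease is usually the wrong pool for another, and a pool tested for many diseases is likely to be positive for some of them.

Bish, Bish, and El Hajj [2] asked when and how the two strategies should be combined. They partition the diseases into assays and use Dorfman pooling [7] or individual testing on each assay. In their model, an assay should be pooled only if its combined prevalence is below about 31%, and cost must be traded against capacity. Their efficient algorithm covers independent diseases and mutually exclusive diseases.

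This leaves open how cheap multi-disease testing can be. For one rare disease, the answer is its entropy, to first order [1, 13]. For several diseases, the answer must reflect two further effects: the diseases in a test share one pool, and the status of one disease carries information about the others. We determine the first-order answer when all conditional prevalences are small, for perfect assays and unrestricted protocols.

**Methodological contributions:**

1. We prove an entropy lower bound $\Phi$ for every protocol and every co-infection structure (Theorem 1).
2. Our main result is that $\Phi$ is attainable within a factor $\Gamma(\delta)$ when conditional prevalences are at most $\delta<1$. Here $\Gamma(\delta)\to1$ as $\delta\to0$, uniformly in the number of diseases, their joint distribution, and the cost function (Theorem 2).
3. If every infection pattern is possible, two-stage protocols cannot beat the entropy bound for *independent* diseases with the same prevalences (Theorem 3).
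4. With unrestricted co-infection, the optimum is inapproximable within $n^{1-\varepsilon}$ unless NP = ZPP, so an efficiently computable formula needs some hypothesis (Theorem 4).

**Managerial contributions and insights:** For small $\delta$, the required capacity is set by the largest conditional entropy per disease of any group of diseases. Nested assays suffice, and the same assays are nearly optimal for every weighting of cost against capacity. Diseases should be ranked by an entropy *load*, which can disagree with their ranking by prevalence.

We review earlier work in §2 and give the model in §3. The main theorems are in §4, their consequences in §5, and an example in §6. Limitations are discussed in §7. Proofs are in the Appendix.

## 2 Literature Review

Work on multiplex pooling optimizes within a prescribed scheme: two-stage testing [21], hierarchical testing [11], arrays [12], or Dorfman portfolios [2]. The model in [18] goes further by tailoring each subject's retesting assay to the pooled outcomes. All of these schemes are feasible in our model. We know of no earlier first-order characterization of the optimum over all protocols under co-infection.

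For one disease, entropy-optimal search is well understood [1, 13], including for subjects with unequal risks [14, 15]. Our Lemma A.1 is a version of those search procedures. Dependence *between subjects* is studied in [17], and tests that respond only to a combination of item types in [3]. In both, a test has a single binary outcome. The proof of Theorem 3 adapts the standard count of undetermined subjects in two-stage testing, e.g., [16].

Slepian and Wolf [20] characterized the rates at which dependent sources can be compressed separately. Their encoders may apply arbitrary, unrelated functions to their sources. Here every encoder is an OR, and all encoders in a test act on the same pool. The minimum-norm base of a polymatroid is due to Fujishige [10]. Its simultaneous optimality for symmetric convex criteria is familiar from [8], and it was applied to the Slepian–Wolf region in [6]. The new step is to attain these rates with shared pools. Our method resembles interference alignment [4] in spirit, although the construction is different. Theorem 4 combines the hardness result of [9] with the graph product method of [5].

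## 3 The Notation, Decision Problem, and Model

### 3.1 The Notation and the Decision Problem

Let $N=\{1,\dots,n\}$ be the disease set. A random subject has infection set $X\subseteq N$, with known distribution $\boldsymbol p$ and indicator vector $\boldsymbol\xi$. We write $\xi_A=(\xi_i)_{i\in A}$ and assume $\pi_i=\Pr(i\in X)>0$. Logarithms are to base 2, $H$ is entropy, and $h$ is the binary entropy function. For a vector $\boldsymbol r$, let $r(A)=\sum_{i\in A}r_i$.

Subjects $a=1,\dots,M$ have independent infection sets $X_a\sim\boldsymbol p$. A *test* applies an assay $S\subseteq N$ to a pool of subjects. For each $i\in S$ it returns a *readout*, which says whether some subject in the pool has disease $i$.

The test costs $\tilde c(|S|)$, where $\tilde c$ belongs to the set $\tilde C$ of non-decreasing concave functions on $\{0,\dots,n\}$ with $\tilde c(0)=0$. This set contains the composite costs $\lambda c(s)+1-\lambda$, $s\ge1$, of [2], in which $\lambda\in[0,1]$ weighs the assay cost $c$ against the number of tests. The increments $\Delta_k=\tilde c(k)-\tilde c(k-1)$ are non-negative and non-increasing.

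### 3.2 Model Formulation

A *protocol* chooses tests adaptively, possibly at random, and must output all infection sets correctly with probability one. The optimal cost per subject is

$$TC^*(\tilde c)=\inf_{M\ge1}\ \inf_{\text{protocols}}\ \frac{\mathbb E[\text{total cost}]}{M}.$$

**Assumption (B).** *For some $\delta<1$ and every $i\in N$, $\Pr(\xi_i=1\mid\xi_{N\setminus\{i\}})\le\delta$ almost surely.*

By averaging, the same bound holds when we condition on only some of the other diseases. For independent diseases we may take $\delta=\max_i\pi_i$. In general, (B) allows one disease to multiply the risk of another by an arbitrarily large factor, and it allows the combined prevalence to be arbitrarily close to 1. We assume (B) only where stated.

## 4 Structural Properties of Optimal Protocols

### 4.1 Preliminaries: Disease Loads

Let $f(A)=H(\xi_A\mid\xi_{N\setminus A})$. The *Slepian–Wolf region* consists of the vectors $\boldsymbol r$ with $r(A)\ge f(A)$ for all $A\subseteq N$. For an ordering $\sigma$ of $N$, let $\mathrm{pre}(i)$ be the set of diseases before $i$, and put $r_i^\sigma=H(\xi_i\mid\xi_{\mathrm{pre}(i)})$.

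**Definition 1.** *The load vector $\boldsymbol r^*$ is the point of least Euclidean norm in the convex hull of the vectors $\boldsymbol r^\sigma$. Let $r^*_{(1)}\ge\dots\ge r^*_{(n)}$ be its sorted entries, and let $A_t=\{i:r_i^*>t\}$ for $t\ge0$. Define*

$$\Phi(\tilde c)=\sum_{k=1}^n\Delta_k\,r^*_{(k)}=\int_0^\infty\tilde c(|A_t|)\,dt. \tag{1}$$

**Property 1.** *[From [10]]. We have $r^*(A)\ge f(A)$ for all $A$, with equality for $N$ and for every $A_t$. Consequently, $r^*_{(1)}=\max_{A\ne\emptyset}f(A)/|A|$.*

The vector $\boldsymbol r^*$ is also the minimum-norm point of the Slepian–Wolf region. Submodular minimization computes it with polynomially many arithmetic operations and evaluations of $H(\xi_A)$ [10, 19].

### 4.2 The Optimal Cost

**Theorem 1.** *For every $\boldsymbol p$ and every $\tilde c\in\tilde C$, $TC^*(\tilde c)\ge\Phi(\tilde c)$.*

For $0<\delta<1$, let $\ell=\log(1/\delta)$ and

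$$\Gamma(\delta)=\inf_{\eta>0,\ K>1}\left\{2\eta+\frac{K}{K-1}\cdot\frac{1+5/\ell}{1-\delta}\cdot\exp\left(\frac{2K}{\eta\ell(1-\delta)^2}\right)\right\}. \tag{2}$$

This is finite. Taking $K=1/\eta=\ell^{1/3}$ shows that $\Gamma(\delta)=1+O(\ell^{-1/3})$ as $\delta\to0$.

**Theorem 2.** *Suppose (B) holds. For every $\varepsilon>0$ there are a batch size and a protocol, using only the nested assays $A_t$, whose expected cost per subject is at most $(\Gamma(\delta)+\varepsilon)\Phi(\tilde c)$ for all $\tilde c\in\tilde C$ simultaneously. Hence*

$$\Phi(\tilde c)\le TC^*(\tilde c)\le\Gamma(\delta)\,\Phi(\tilde c).$$

*In particular, $TC^*=(1+o(1))\Phi$ as $\delta\to0$, uniformly in $n$, $\boldsymbol p$, and $\tilde c$.*

The protocol first screens large blocks of subjects to learn which diseases occur in each block. It then locates the cases one disease at a time, using earlier diagnoses as risk scores. With a suitably randomized order, disease $i$ needs about $r_i^*$ single-disease queries per subject.

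The difficulty is to answer many of these queries with one test. If their pools are merged, a subject in one pool may trigger the readout intended for another. We therefore give up a small random set $D$ of readouts, and merge only pools whose unwanted diseases all lie in $D$. The other readouts remain exact. Lemmas A.2 and A.3 show that $D$ can be drawn so that every kind of query is served as often as it arises, with a loss that does not depend on $n$.

## 5 Design Insight: What Drives the Optimal Cost

### 5.1 Impact of the Cost Structure

Neither the loads nor the protocol depends on $\tilde c$. Theorems 1–2 and Property 1 therefore give the following.

**Corollary 1.** *Suppose (B) holds.*

1. *The least number of tests per subject lies between*
$$\max_{\emptyset\ne A\subseteq N}\frac{H(\xi_A\mid\xi_{N\setminus A})}{|A|}$$
*and $\Gamma(\delta)$ times this value.*
2. *For every $\varepsilon>0$, one protocol is within a factor $\Gamma(\delta)+\varepsilon$ of both the least number of tests and the least assay cost, for every assay cost in $\tilde C$.*

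Thus the cost–capacity frontier shrinks to a point, in relative terms, as $\delta\to0$. In this regime, the trade-off identified in [2] comes from the restrictions placed on the protocol.

### 5.2 Impact of the Co-infection Structure

Let $\Phi^{\rm ind}$ be the value of (1) with loads $h(\pi_i)$. These are the loads of independent diseases with the given prevalences. Since $r_i^\sigma\le h(\pi_i)$ for every $\sigma$, we always have $\Phi\le\Phi^{\rm ind}$, whatever the sign of the dependence.

A *two-stage* protocol runs one set of tests, and then a second set chosen from the outcomes of the first. This class includes Dorfman portfolios, arrays with individual retests, and tailored retesting assays.

**Theorem 3.** *Suppose every subset of $N$ has positive probability under $\boldsymbol p$. Then, for every $\tilde c\in\tilde C$, every two-stage protocol has expected cost at least $\Phi^{\rm ind}(\tilde c)$ per subject.*

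Small marginal prevalences cannot replace (B) in Theorem 2. If all $n$ diseases always occur together, with prevalence $\pi$, then at least $h(\pi)$ tests per subject are needed, while (1) gives $h(\pi)/n$. The next result shows that no other efficiently computable formula covers all distributions.

**Theorem 4.** *Let $\boldsymbol p$ be arbitrary, given as a list of infection sets with rational probabilities. For every fixed $\varepsilon>0$, no polynomial-time algorithm approximates the least number of tests per subject within a factor $n^{1-\varepsilon}$, unless NP = ZPP.*

The instances in the proof have exponentially small prevalences.

## 6 An Example with a Hidden Risk Group

Suppose a subject belongs to an unobserved risk group with probability $q$. Members contract each disease independently with probability $\theta$, and all other subjects are healthy. Then $\pi_i=q\theta$, every infection set is possible, and (B) holds with $\delta=\theta$. By symmetry, every load equals $H(\boldsymbol\xi)/n$. Conditioning on group membership gives

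$$q\,h(\theta)\le H(\boldsymbol\xi)/n\le q\,h(\theta)+h(q)/n.$$

Fix an integer $j\ge1$ and put $q=\theta^j$. Table 1 gives leading terms as $n\to\infty$ and then $\theta\to0$. Its first row uses [2, Theorem 2] and the classical Dorfman rate $2\sqrt q$. The other rows follow from Theorems 1–3.

**Table 1: Tests per subject**

| Protocol class | Leading term |
|---|---|
| Best Dorfman portfolio, with no pool size limit | $2\theta^{j/2}$ |
| Any two-stage protocol | at least $(j+1)\,\theta^{j+1}\log(1/\theta)$ |
| Optimum for independent diseases with the same prevalences | $(j+1)\,\theta^{j+1}\log(1/\theta)$ |
| Optimum | $\theta^{j+1}\log(1/\theta)$ |

Co-infection saves a factor $j+1$, which is arbitrary. Hence prevalences alone do not determine the optimum even up to a constant factor.

Now add one independent disease with prevalence $q\theta/2$. Its load is $h(q\theta/2)$, which is asymptotically $(j+1)/2$ times the load of each other disease. For $j\ge2$, the rarest disease therefore has the largest load, and it is the only disease in the smallest assay of the chain.

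## 7 Conclusions, with Limitations and Future Research Directions

When conditional prevalences are small, the Slepian–Wolf inequalities are the only first-order obstacle to cheap multi-disease testing. Requiring the diseases in a test to share one pool costs nothing to first order, for any number of diseases.

**Limitations and Future Research Directions.** Theorem 2 gives a benchmark rather than a laboratory procedure. Its protocol uses large pools and many stages, and its batch size and construction time may be exponential in $n$. The factor $\Gamma(\delta)$ converges slowly and is far from 1 at the prevalences in the case study of [2]. It would be valuable to find the corresponding limits under assay errors, a pool size limit, or a fixed number of stages greater than two.

## A Appendix

### A.1 Preliminaries

An *$i$-query* asks whether a given pool contains a subject with disease $i$. Write $\boldsymbol r^*=\mathbb E_\sigma[\boldsymbol r^\sigma]$ for a random ordering $\sigma$, independent of the infection sets. For a subject with infection set $X$, define the *risk* $u_i^\sigma=\Pr(\xi_i=1\mid\xi_{\mathrm{pre}(i)})$ and the *charges*

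$$g_i^\sigma(X)=\xi_i\left(\log\frac1{u_i^\sigma}+3\right)+2u_i^\sigma,\qquad g_i(X)=\mathbb E_\sigma[g_i^\sigma(X)].$$

The first term of $g_i^\sigma$ is zero when $\xi_i=0$. Under (B), $u_i^\sigma\le\delta$, and so

$$r_i^\sigma=\mathbb E\,h(u_i^\sigma)\ge\mathbb E\big[u_i^\sigma\log(1/u_i^\sigma)\big]\ge\ell\pi_i.$$

Also $\mathbb E\,g_i^\sigma(X)=\mathbb E[u_i^\sigma\log(1/u_i^\sigma)]+5\pi_i$. Averaging over $\sigma$ gives

$$r_i^*\ge\ell\pi_i>0,\qquad \mathbb E\,g_i(X)\le(1+5/\ell)\,r_i^*. \tag{3}$$

Let $\hat X^i$ be a random set with the charge-weighted distribution

$$\Pr(\hat X^i=B)=\frac{\Pr(X=B)\,g_i(B)}{\mathbb E\,g_i(X)},$$

supported on the support of $\boldsymbol p$. Let $Z$ be a random set containing each disease independently with probability $\delta$. A random subset of $N\setminus\{i\}$ is *thin* if it can be coupled to lie inside $Z\setminus\{i\}$ almost surely. A mixture of thin sets is thin.

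### A.2 Supporting Results

**Lemma A.1 (Search).** *Suppose a block of subjects is known to contain disease $i$, and their statuses for $\mathrm{pre}(i)$ are known. Almost surely, all cases of $i$ in the block can be found with at most $\sum_a g_i^\sigma(X_a)$ $i$-queries on subsets of the block, where the sum is over the block.*

*Proof.* Let $u_a$ be the risk of subject $a$. Subjects with $u_a=0$ are almost surely negative and are set aside. Place the others, in turn, into bins of total risk at most 1, opening a new bin when the next subject does not fit. Any two consecutive bins have total risk above 1, so there are at most $1+2\sum_a u_a$ bins.

By Kraft's inequality, the members of a bin can be placed at leaves of a binary tree with depths $\lceil\log(1/u_a)\rceil$. Query the bin. If it is positive, descend from the root. At each node, query the remaining members below the left child, and move left if they are positive and right otherwise. This reaches a case. Remove it, query the rest of the bin, and repeat.

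After the first query of each bin, case $a$ costs at most $\log(1/u_a)+2$ queries. The block contains a case, so the leading 1 in the bin count can be charged to one of its cases. This gives the bound. □

**Lemma A.2 (Domination).** *Under (B), the following are thin: (a) $X\setminus\{i\}$, conditioned on $i\in X$; (b) $\hat X^i\setminus\{i\}$.*

*Proof.* We use the standard sequential coupling. Suppose the coordinates can be revealed in a fixed order so that each $j\ne i$ has conditional probability at most $\delta$. Generate each coordinate by comparing its conditional probability with an independent uniform variable $U_j$, and put $Z=\{j:U_j\le\delta\}$. This shows that the set is thin. Part (a) now follows from (B).

For (b), it suffices to fix $\sigma$ and weight by $g_i^\sigma$, because $\hat X^i$ is a mixture of these weighted distributions. For $B\subseteq\mathrm{pre}(i)$, let

$$w(B)=\Pr(X\cap\mathrm{pre}(i)=B),\qquad v(B)=\Pr(X\cap\mathrm{pre}(i)=B,\ i\in X).$$

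On this event the risk is $v(B)/w(B)$. Hence the weighted probability that $X\cap\mathrm{pre}(i)=B$ is proportional to $\varphi(v(B),w(B))$, where

$$\varphi(v,w)=v\log(w/v)+5v,\qquad\varphi(0,w)=0.$$

On $0\le v\le w$, the function $\varphi$ is homogeneous of degree one. It is also non-decreasing in both arguments, since $5>\log e$.

Let $\kappa=\delta/(1-\delta)$, $j\in\mathrm{pre}(i)\setminus B$, and $B'=B\cup\{j\}$. By (B), $v(B')\le\kappa v(B)$ and $w(B')\le\kappa w(B)$. Therefore

$$\varphi(v(B'),w(B'))\le\varphi(v(B'),\kappa w(B))\le\kappa\,\varphi(v(B),w(B)).$$

So, after weighting, $j$ has conditional probability at most $\kappa/(1+\kappa)=\delta$ given the rest of $\mathrm{pre}(i)$. By averaging, the same holds given its own predecessors.

If $j$ comes after $i$, the weight depends only on predecessors of $j$. The conditional probability of $j$ given its predecessors is then unchanged by the weighting, and is at most $\delta$. Revealing the coordinates in the order $\sigma$ proves (b). □

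For $W\subseteq N$, a *bundle* is a collection $\{(i,L_i):i\in S\}$, where $S\subseteq W$ and every $L_i\subseteq W\setminus S$.

**Lemma A.3 (Alignment).** *Assume (B). Let $W\subseteq N$, an integer $m\ge1$, and $\beta>0$ satisfy $(m-1)\pi_i\le\beta(1-\delta)^2$ for all $i\in W$. For $i\in W$, let $\nu_i$ be the distribution of*

$$(\hat X^i\cup X_2\cup\dots\cup X_m)\cap(W\setminus\{i\}),$$

*where the $m$ sets are independent. There are non-negative weights on bundles, of total at most $e^\beta/(1-\delta)$, such that the bundles containing any pair $(i,L)$ have total weight at least $\nu_i(L)$.*

*Proof.* Condition on the number $k$ of the sets $X_2,\dots,X_m$ that contain $i$. This gives

$$\nu_i=\sum_{k=0}^{m-1}\binom{m-1}{k}\pi_i^k(1-\pi_i)^{m-1-k}\,\nu_{i,k}. \tag{4}$$

Here $\nu_{i,k}$ is the distribution of a union of independent sets, restricted to $W\setminus\{i\}$. These sets are $\hat X^i$, $k$ copies of $X$ conditioned to contain $i$, and $m-1-k$ copies conditioned to avoid $i$. By Lemma A.2, the first $k+1$ of them are thin once $i$ is removed.

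For each $k$, take independent copies $Z_0,\dots,Z_k$ of $Z$ and $X'_2,\dots,X'_m$ of $X$, and let

$$D_k=W\cap(Z_0\cup\dots\cup Z_k\cup X'_2\cup\dots\cup X'_m).$$

The distribution of $D_k$ does not depend on $i$. Given $i\notin D_k$, its constituent sets remain independent. Each $Z_j$ is then distributed as $Z\setminus\{i\}$, and each $X'_a$ as $X$ conditioned to avoid $i$.

We can therefore couple $L\sim\nu_{i,k}$ with $D_k$, conditioned on $i\notin D_k$, so that $L\subseteq D_k$. To do so, place the $k+1$ thin sets inside $Z_0,\dots,Z_k$, and identify the remaining sets with $m-1-k$ of the $X'_a$. Let $Q_{i,k}(\cdot\mid D)$ be the conditional distribution of $L$ given $D_k=D$ in this coupling.

Now draw $D_k$ without conditioning, and put $S=W\setminus D_k$. For each $i\in S$, draw $L_i$ from $Q_{i,k}(\cdot\mid D_k)$. The result is a bundle, and it contains $(i,L)$ with probability

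$$(1-\delta)^{k+1}(1-\pi_i)^{m-1}\,\nu_{i,k}(L).$$

Give this distribution on bundles total weight $\beta^k/(k!\,(1-\delta))$. Since $\pi_i\le\delta$, we have $\beta(1-\delta)\ge(m-1)\pi_i/(1-\pi_i)$. Thus the pair $(i,L)$ receives weight

$$\frac{(\beta(1-\delta))^k}{k!}(1-\pi_i)^{m-1}\nu_{i,k}(L)\ \ge\ \binom{m-1}{k}\pi_i^k(1-\pi_i)^{m-1-k}\nu_{i,k}(L).$$

Summing over $k$ and using (4) gives weight at least $\nu_i(L)$. The total weight is at most $e^\beta/(1-\delta)$. □

**Lemma A.4 (Scheduling).** *Suppose a possibly randomized procedure on a fixed-size cohort of subjects asks at most $R$ questions, each answerable by one test. Each question has a type $\omega$ from a finite set, known when it is asked. Let $\mu(\omega)$ be the expected number of questions of type $\omega$.*

*Let $\tau$ range over sets of types such that any questions of distinct types in $\tau$ can be answered together by one test. Suppose $y_\tau\ge0$ and $\sum_{\tau\ni\omega}y_\tau\ge\mu(\omega)$ for every $\omega$. Then $J^2$ independent cohorts can be processed with $y_\tau+o(1)$ tests of each kind $\tau$, and $o(1)$ other tests, per cohort in expectation as $J\to\infty$.*

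*Proof.* Start $J$ cohorts in each of $J$ successive rounds. In each round, every unfinished cohort that has started asks its next question. Provide $\lceil Jy_\tau\rceil$ tests of each kind $\tau$, and answer each question that does not fit with a separate test. Every question is answered exactly in the round in which it is asked, so the cohorts evolve independently.

In a given round there are at most $J$ cohorts of each age. The number of type-$\omega$ questions is thus a sum of at most $JR$ independent indicators, with total mean at most $J\mu(\omega)$. There is room for at least $J\mu(\omega)$ of them. The expected excess is therefore at most the standard deviation, which is at most $\sqrt{JR}$. Sum over at most $J+R$ rounds and divide by $J^2$. □

### A.3 Proofs

**Proof of Property 1.** Conditioning reduces entropy, so the chain rule gives

$$r^\sigma(A)\ge\sum_{i\in A}H(\xi_i\mid\xi_{\mathrm{pre}(i)\cup(N\setminus A)})=f(A),$$

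with equality when $A$ is a final segment of $\sigma$. Hence $r^*(A)\ge f(A)$ and $r^*(N)=f(N)$.

Let $\sigma$ list the diseases by non-decreasing load, so that every $A_t$ is a final segment. Minimality of the norm gives

$$\int_0^\infty r^*(A_t)\,dt=\langle\boldsymbol r^*,\boldsymbol r^*\rangle\le\langle\boldsymbol r^*,\boldsymbol r^\sigma\rangle=\int_0^\infty f(A_t)\,dt.$$

Each set $A_t$ occurs on an interval of positive length, so $r^*(A_t)=f(A_t)$. Finally, $f(A)\le|A|\,r^*_{(1)}$ for all $A$, with equality for the set of diseases of largest load. □

**Proof of Theorem 1.** Fix a protocol, and let $\rho_i$ be its expected number of readouts of disease $i$ per subject. Fix $A\subseteq N$. Condition on the protocol's random choices and on all subjects' statuses outside $A$. The run is then determined by the successive readouts of diseases in $A$. These readouts form a binary prefix code for all subjects' statuses in $A$. The expected length of a prefix code is at least the entropy, so

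$$\rho(A)\ge f(A). \tag{5}$$

For any ranking $i_1,\dots,i_n$ of the diseases, concavity gives

$$\tilde c(|S|)\ge\sum_{k:\,i_k\in S}\Delta_k. \tag{6}$$

Average (6) over all rankings by non-increasing load. This yields $\tilde c(|S|)\ge d(S)$, where $\boldsymbol d\ge0$, $d_i$ is a non-decreasing function of $r_i^*$, and $\langle\boldsymbol d,\boldsymbol r^*\rangle=\Phi(\tilde c)$. Each set $\{i:d_i>s\}$ is $N$ or one of the $A_t$. By (5) and Property 1, the expected cost per subject is at least

$$\langle\boldsymbol d,\boldsymbol\rho\rangle=\int_0^\infty\rho(\{i:d_i>s\})\,ds\ge\int_0^\infty r^*(\{i:d_i>s\})\,ds=\Phi(\tilde c).\qquad\square$$

**Proof of Theorem 2.** Fix $\eta>0$ and $K>1$, and let $\beta=2K/(\eta\ell(1-\delta)^2)$. For $t>0$, let $m(t)$ be the least element of $\{1,2,4,\dots\}$ that is at least $1/(\eta t)$. Define

$$W_t=\{i:t<r_i^*\le Kt\}\subseteq A_t.$$

We have $m(t)-1\le2/(\eta t)$. By (3), $\pi_i\le Kt/\ell$ for $i\in W_t$. Therefore

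$$(m(t)-1)\pi_i\le\beta(1-\delta)^2,\qquad i\in W_t. \tag{7}$$

Let $t_0=r^*_{(n)}/K>0$. A cohort consists of $m(t_0)$ subjects. Its *blocks* are the cohort itself and the sets obtained from it by repeated halving. Partition $[t_0,r^*_{(1)})$ into finitely many half-open intervals $I$ on which $m(t)$, $W_t$, and $A_t$ are constant. Denote their values by $m_I$, $W_I$, and $A_I$.

*Step 1: Screening.* For each distinct value $m$ among the numbers $m(r_i^*)$, test every block of size $m$ with the assay $\{i:r_i^*\ge1/(\eta m)\}$. This assay is one of the $A_t$. Afterward, we know for each $i$ which blocks of size $m(r_i^*)$ or larger contain disease $i$.

The assay used for size $m$ is contained in $A_t$ for every $t\in[1/(2\eta m),1/(\eta m))$. Its cost per subject is therefore at most $2\eta$ times the integral of $\tilde c(|A_t|)$ over that interval. These intervals are disjoint for distinct $m$. By (1), Step 1 costs at most $2\eta\Phi(\tilde c)$ per subject.

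*Step 2: Searching.* Each cohort independently draws an ordering $\sigma$ as in §A.1, and processes the diseases in that order. For disease $i$, it applies Lemma A.1 to each block of size $m(r_i^*)$ that contains $i$. If the queries are answered correctly, this determines all infection sets almost surely. The number of queries is bounded, since there are finitely many possible runs.

*Step 3: Assigning types.* Each $i$-query independently draws $t$ uniformly from $[r_i^*/K,r_i^*)$. Let $I$ be the interval containing $t$. Then $i\in W_I$, and $m_I\ge m(r_j^*)$ for every $j\in W_I$. In particular, the query's pool lies in one block of size $m_I$.

Let $L$ be the set of diseases in $W_I\setminus\{i\}$ that occur in this block. It is known from Step 1. Give the query the type $(I,i,L)$.

Consider a block of size $m_I$. Given the cohort's infection sets, Lemma A.1 bounds the expected number of $i$-queries in the block by $\sum_a g_i(X_a)$. Each of them chooses $I$ with probability $|I|/(r_i^*(1-1/K))$. By symmetry among the block's subjects, the expected number of queries of type $(I,i,L)$ per subject is at most

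$$\frac{|I|}{r_i^*(1-1/K)}\ \mathbb E\Big[g_i(X_1)\,\mathbf 1\big\{(X_1\cup\dots\cup X_{m_I})\cap(W_I\setminus\{i\})=L\big\}\Big].$$

The expectation equals $\mathbb E[g_i(X)]\,\nu_i(L)$, with $\nu_i$ as in Lemma A.3 for $W=W_I$ and $m=m_I$. By (3), the expected number per subject is at most

$$\frac{K}{K-1}\,(1+5/\ell)\,|I|\ \nu_i(L). \tag{8}$$

*Step 4: Sharing tests.* Fix $I$ and a bundle $\{(i,L_i):i\in S\}$ for $W_I$. Take at most one query of each type $(I,i,L_i)$, merge their pools, and apply the assay $A_I$. The only diseases of $W_I$ that can occur in the pool of the $j$-query are those in $L_j\cup\{j\}$. Since $L_j\cap S=\emptyset$, this pool cannot affect the readout of any $i\in S\setminus\{j\}$. Hence the test answers all of these queries exactly.

By (7), Lemma A.3 applies to each $I$. Multiply its weights by $\frac{K}{K-1}(1+5/\ell)|I|$ and by the cohort size. By (8), the resulting weights satisfy the hypothesis of Lemma A.4. Queries that do not fit are answered with the assay $A_0=N$. Including Step 1, the expected cost per subject is at most

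$$2\eta\,\Phi(\tilde c)+\frac{K}{K-1}(1+5/\ell)\frac{e^\beta}{1-\delta}\sum_I|I|\,\tilde c(|A_I|)+o(1)\,\tilde c(n),$$

where the $o(1)$ term, as $J\to\infty$, does not depend on $\tilde c$.

By (1), the sum is at most $\Phi(\tilde c)$, and $\tilde c(n)\le\Phi(\tilde c)/r^*_{(n)}$. Choose $\eta$ and $K$ to come within $\varepsilon/2$ of the infimum in (2), and then take $J$ large. No step of the construction uses $\tilde c$. □

**Proof of Theorem 3.** Fix the protocol's random choices. Since $\boldsymbol p$ has full support, the resulting deterministic protocol is almost surely correct on every input.

Fix a disease $i$, and consider the first-stage tests that read $i$. Let $P$ be the set of subjects in none of their pools that are negative for $i$. Call $a\in P$ *open* if none of these pools meets $P$ in exactly $\{a\}$. Subjects outside $P$ are negative for $i$, and members of $P$ that are not open are positive.

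Let $a$ be open. Keep all other diseases fixed, and replace the set of cases of $i$ by $P$ or by $P\setminus\{a\}$. Both inputs give the same first-stage outcomes as the actual input, so they lead to the same second stage. That stage must distinguish them. It therefore contains a test that reads $i$ and whose pool meets $P$ in exactly $\{a\}$. Different open subjects require different tests.

The first-stage readouts of $i$, followed by the statuses of the open subjects, form a prefix code for all $M$ statuses for disease $i$. We have shown that its length is at most the protocol's number of readouts of $i$. Hence $\rho_i\ge h(\pi_i)$. Applying (6), with the diseases ranked by non-increasing $h(\pi_i)$, completes the proof. □

**Proof of Theorem 4.** We use the following result of Feige and Kilian [9]. For every fixed $\gamma>0$, unless NP = ZPP, no polynomial-time algorithm distinguishes $v$-vertex graphs $G$ with chromatic number $\chi(G)\le v^\gamma$ from those with independence number $\alpha(G)\le v^\gamma$.

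We may assume $\varepsilon<1$ and that $v$ is large. Put $\gamma=\varepsilon/3$ and $k=\lceil1/\gamma\rceil$. The diseases are the $n=v^k$ $k$-tuples of vertices of $G$. Two tuples are adjacent if they are adjacent in $G$ in some coordinate. Let $B_x$ consist of the tuple $x$ and its neighbors.

Let $q=2^{-n^2}$. A subject is healthy with probability $1-q$. Otherwise, its infection set is $B_x$ for a uniformly random $x$. This instance has polynomial size. Since we count tests, we may assume that every test uses the assay $N$.

*Case 1: $\alpha(G)\le v^\gamma$.* Every test outcome has the form $F\cup\partial F$, where $F$ is a set of tuples and $\partial F$ is the set of tuples adjacent to some member of $F$. The set $\partial F$ is determined by the $k$ coordinate projections of $F$, so it takes at most $2^{kv}$ values.

The set $F\setminus\partial F$ is independent, so it lies in a product of $k$ independent sets of $G$. It therefore takes at most $2^{kv}\,2^{n^\gamma}$ values. Since $v\le n^\gamma$, a test outcome can be encoded in at most $(2k+1)n^\gamma$ bits. Also $H(\boldsymbol\xi)\ge q\log(1/q)=qn^2$. Hence at least $qn^{2-\gamma}/(2k+1)$ tests per subject are needed.

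*Case 2: $\chi(G)\le v^\gamma$.* Coloring each coordinate gives a proper coloring of the tuples with at most $n^\gamma$ colors. Choose a power of two $m$ with $1/(2n)<mq\le1/n$, so that $\log m+2\le n^2$. Divide the subjects into blocks of size $m$, and test each block. This uses at most $2nq$ tests per subject.

If a block's outcome equals some $B_x$, label the block with a uniformly chosen such $x$. Find a subject with disease $x$ by halving, using $\log m$ $x$-queries. Then test that subject alone, and test the rest of the block. These last two tests contribute at most $2q$ per subject, and they finish every block with exactly one infected subject.

Any unfinished positive block has at least two infected subjects. Resolve it by repeated halving, using at most $\log m+2$ tests per infected subject. The expected fraction of subjects who are infected and share a block with another infected subject is at most $mq^2\le q/n$. This step therefore uses at most $nq$ tests per subject.

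It remains to pay for the $x$-queries. The expected number of blocks labeled $x$, per subject, is at most $q/n$ from blocks with one infected subject, plus $q/n$ from the others. There are thus at most $2nq$ $x$-queries per subject in expectation. Queries with distinct labels of the same color can share a test, because $y\notin B_x$ for distinct non-adjacent $x$ and $y$. By Lemma A.4, they require at most $2qn^{1+\gamma}+o(1)$ tests per subject.

In total, the optimum in Case 2 is at most $6qn^{1+\gamma}$. The two cases differ by a factor of at least $n^{1-2\gamma}/(12k+6)$, which exceeds $n^{1-\varepsilon}$ for large $n$. □
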